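\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,parskip}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par{\em Proof: }}{\hfill$\square$\par}
\newcommand{\rea}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short stability proof for saturated position feedback\\
of damped planar robots with flexible joints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the main result of Wesselink,
Borja and Scherpen on saturated set-point regulation of flexible-joint robots
without velocity measurements. The hypotheses are theirs: no gravity, viscous
damping on every link and motor, and a lower bound on one controller gain. The
proof needs no Hessian, no analysis of invariant sets and no invariance
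principle. Convergence is obtained by integrating one convexity inequality. The
same argument shows that the asymptotic stability is global, for any number of
links.
\end{abstract}

\textbf{Keywords.} Flexible joints, port-Hamiltonian systems, bounded inputs,
convexity.

\section{Introduction}\label{sec:int}

A classical way to regulate a robot is to add artificial potential energy, so
that the target becomes the state of least energy, and to let damping remove the
excess \cite{TA}. When velocities are not measured, the damping can be supplied
by a dynamic controller \cite{OLKP,DSO}, and this can be done with bounded
inputs \cite{LKOS}.

Wesselink, Borja and Scherpen \cite{WBS} designed a controller of this kind for
a damped planar robot with two flexible joints. Their main result,
\cite[Proposition 2]{WBS}, says that under a gain condition the input is
saturated, the closed loop is port-Hamiltonian (pH), and the target is
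asymptotically stable. To prove the last claim, they compute the gradient and
the $12\times12$ Hessian of the energy at the target, identify the motions of
constant energy through a chain of implications, and apply the
Barbashin--Krasovskii theorem. The extension to other passive systems in
\cite[Proposition 4]{BCS} follows the same plan. For tracking with fully
actuated arms, \cite{VBS} reads off the positivity and radial unboundedness of a
similar energy directly, as we also do, and then applies Barbalat's lemma
several times.

The contribution of this note is a simpler proof of \cite[Proposition 2]{WBS}.
It rests on the observation that the closed-loop potential energy is that of
four convex springs with independent elongations. This has two consequences:
\begin{itemize}
\item The energy is positive definite and its sublevel sets are compact, with no
derivatives to compute.
\item Along each solution, the energy is at most the derivative of a bounded
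function plus a square-integrable function. Its time average therefore tends to
zero, and so does the energy itself, because it is monotone.
\end{itemize}
The tools are classical. The bounded function is, up to sign, the product of
position error and momentum, which appears in the virial theorem and as the
cross term of strict Lyapunov functions for mechanical systems \cite{KOD}.
Convexity was combined with monotonicity of the energy in a similar way by
Alvarez \cite{ALV}, for the heavy ball with friction. The controller, its energy
function and its pH form are due to \cite{WBS}.

Section \ref{sec:mod} describes the robot and the control objective. Section
\ref{sec:sta} contains the result, its proof and a comparison with the earlier
arguments. Section \ref{sec:con} concludes.

\textbf{Notation:} We write $(a,b)$ for the column obtained by stacking the
vectors $a$ and $b$. Identity and zero blocks are denoted by $I$ and $0$. The
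expression $A>0$ means that $A$ is symmetric and positive definite, and then
$\|x\|_A^2:=x^\top Ax$. Gradients are columns. The space of square-integrable
functions on $[0,\infty)$ is $\mathcal L_2$.

\section{Model and problem setting}\label{sec:mod}

Consider a robot with $n$ links, each driven by a motor through a spring. Let
$q=(q_l,q_m)\in\rea^{2n}$ collect the link and motor angles, let
$p\in\rea^{2n}$ be the momenta, and let $u\in\rea^n$ be the motor torques. The
model is
\begin{equation}\label{sys}
\begin{gathered}
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH-D\nabla_pH+(0,u),\\
H:=T+\tfrac12\|q_l-q_m\|_{K_s}^2,\qquad T:=\tfrac12\,p^\top M^{-1}(q)\,p,
\end{gathered}
\end{equation}
where $D=\diag\{D_l,D_m\}$. The $n\times n$ damping and stiffness matrices
$D_l,D_m,K_s>0$ are constant, and the inertia matrix $M(q)>0$ is smooth in $q$.
The robot of \cite{WBS} is a special case with $n=2$; see the Appendix.

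\subsubsection*{Problem setting}
Given $q_*\in\rea^n$, the robot must be brought to rest at $q_l=q_m=q_*$ by a
bounded input computed from measurements of $q$ alone.

We use two terms in the same sense as \cite{WBS}. A \emph{pH representation} of
the closed loop is an equation $\dot\zeta=F\nabla H_\zeta$ in which
$\eta^\top F\eta\le0$ for every vector $\eta$. A \emph{Lyapunov function} is
positive definite about the equilibrium and nonincreasing along solutions.

\section{Stability analysis}\label{sec:sta}

\subsection{The saturated controller}

The following statement is \cite[Proposition 2]{WBS}, with $n$ links in place of
two and with a global conclusion in (iii).

\begin{proposition}\label{prop:main}
Let $x_c=(x_{c_l},x_{c_m})\in\rea^{2n}$ be the controller state. For
$j\in\{l,m\}$ and constants $\alpha_{j_i},\beta_{j_i}>0$, put
\[
z_j:=q_j-q_*+x_{c_j},\qquad
\Phi_j(z_j):=\sum_{i=1}^n\frac{\alpha_{j_i}}{\beta_{j_i}}
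\ln\cosh(\beta_{j_i}z_{j_i}),\qquad f_j:=\nabla\Phi_j(z_j).
\]
Close the loop around \eqref{sys} with
\begin{equation}\label{ctrl}
u=-f_l-f_m,\qquad \dot x_{c_l}=-R_{c_l}f_l,\qquad
\dot x_{c_m}=-R_{c_m}(f_m+K_cx_{c_m}),
\end{equation}
where $R_{c_l},R_{c_m},K_c>0$ are constant and
\begin{equation}\label{gain}
S_l:=R_{c_l}-\tfrac14\big(D_l^{-1}+D_m^{-1}\big)>0.
\end{equation}
Then:
\begin{itemize}
\item[(i)] The inputs satisfy $|u_i|\le\alpha_{l_i}+\alpha_{m_i}$ for
$i=1,\dots,n$.
\item[(ii)] The closed loop, with state $\zeta=(q,p,x_c)$, has a pH
representation.
\item[(iii)] The state $\zeta_*$ given by $q_l=q_m=q_*$, $p=0$, $x_c=0$ is a
globally asymptotically stable equilibrium, with Lyapunov function
\[
H_\zeta:=H+\Phi_l(z_l)+\Phi_m(z_m)+\tfrac12\|x_{c_m}\|_{K_c}^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Item (i) holds because the entries of $f_j$ are
$\alpha_{j_i}\tanh(\beta_{j_i}z_{j_i})$.

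For (ii), set
\[
v:=\nabla_pH_\zeta=M^{-1}p,\qquad
w:=\nabla_{x_c}H_\zeta=(f_l,\;f_m+K_cx_{c_m}),\qquad
R_c:=\diag\{R_{c_l},R_{c_m}\}.
\]
Since $\nabla_qH_\zeta=\nabla_qH+(f_l,f_m)$ and $(0,u)=(f_l,-f_l)-(f_l,f_m)$,
equations \eqref{sys} and \eqref{ctrl} read
\begin{equation}\label{cl}
\dot\zeta=F\nabla H_\zeta,\qquad
F:=\begin{bmatrix}0&I&0\\-I&-D&\Gamma\\0&0&-R_c\end{bmatrix},\qquad
\Gamma:=\begin{bmatrix}I&0\\-I&0\end{bmatrix}.
\end{equation}
By \eqref{gain}, $S:=R_c-\frac14\Gamma^\top D^{-1}\Gamma=\diag\{S_l,R_{c_m}\}>0$.
Completing the square gives, for every $\eta=(\eta_1,\eta_2,\eta_3)$,
\begin{equation}\label{sq}
\eta^\top F\eta
=-\big\|\eta_2-\tfrac12D^{-1}\Gamma\eta_3\big\|_D^2-\|\eta_3\|_S^2\le0 .
\end{equation}

For (iii), put $\tilde q:=q-(q_*,q_*)$ and write $H_\zeta=T+V$, where
\[
V(\tilde q,x_c)=\tfrac12\|x_{c_m}\|_{K_c}^2+\Phi_m(z_m)
+\tfrac12\|q_l-q_m\|_{K_s}^2+\Phi_l(z_l).
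\]
Each term is a convex, positive definite, radially unbounded function of its
argument. The four arguments are linear in $(\tilde q,x_c)$ and determine, in
turn, $x_{c_m}$, $\tilde q_m$, $\tilde q_l$ and $x_{c_l}$. Hence $V$ is also
convex, positive definite and radially unbounded.

\emph{Stability.} It follows that $H_\zeta$ vanishes at $\zeta_*$ and is
positive elsewhere, so $\zeta_*$ is an equilibrium of \eqref{cl}. By \eqref{sq},
$\dot H_\zeta\le0$. This gives stability: $H_\zeta$ has a positive minimum on
each sphere centered at $\zeta_*$, and a solution with less energy cannot cross
that sphere. Moreover, a bound on $H_\zeta$ bounds $(\tilde q,x_c)$, hence
$M(q)$, hence $p$. So every solution is bounded and exists for all $t\ge0$.

\emph{Convergence.} Fix a solution. Since $V$ is convex and $V(0)=0$, we have
$V\le\tilde q^\top\nabla_qV+x_c^\top w$. The second row of \eqref{cl} says that
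$\nabla_qV=-\dot p+\Gamma w-Dv-\nabla_qT$. Substituting this, and using
$\dot q^\top p=2T$, we obtain
\begin{equation}\label{key}
H_\zeta\le-\frac{d}{dt}\big(\tilde q^\top p\big)+\rho,\qquad
\rho:=3T+x_c^\top w+\tilde q^\top\big(\Gamma w-Dv-\nabla_qT\big).
\end{equation}
The integral of $-\dot H_\zeta$ over $[0,\infty)$ is at most the initial energy.
Thus \eqref{sq}, with $\eta=\nabla H_\zeta$, shows that $w\in\mathcal L_2$ and
then that $v\in\mathcal L_2$. As $T$ and $\nabla_qT$ are quadratic in $p$, every
term of $\rho$ is a bounded factor times $v$, $w$ or $p=Mv$. Therefore
$\rho\in\mathcal L_2$. Now integrate \eqref{key} over $[0,t]$, using that
$H_\zeta$ is nonincreasing and the Cauchy--Schwarz inequality:
\begin{equation}\label{rate}
t\,H_\zeta(\zeta(t))\le\int_0^tH_\zeta(\zeta(\tau))\,d\tau
\le2\sup_{[0,\infty)}|\tilde q^\top p|+\sqrt t\,\|\rho\|_{\mathcal L_2}.
\end{equation}
Hence $H_\zeta(\zeta(t))\to0$. The solution is bounded and $\zeta_*$ is the only
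zero of $H_\zeta$, so $\zeta(t)\to\zeta_*$.
\end{proof}

\begin{remark}
The formula for $\Phi_j$ plays almost no role. The proof of (ii) and (iii)
applies unchanged to any smooth, convex, positive definite and radially
unbounded $\Phi_l$ and $\Phi_m$, even if their Hessians vanish at the origin.
The input is bounded whenever their gradients are. Convexity is used only for
$V$; the total energy $H_\zeta$ need not be convex.
\end{remark}

\subsection{Comparison with earlier proofs}

The proofs of (i) and (ii) are the computations of \cite{WBS} in block form,
with the sign of $\eta^\top F\eta$ made explicit in \eqref{sq}. The
simplification is in (iii), where three steps of \cite{WBS} disappear.
\begin{itemize}
\item \emph{The gradient and Hessian test.} The four terms of $V$ show at once
that $\zeta_*$ is the unique global minimum, for every $K_c>0$. In the more
general setting of \cite[Proposition 4]{BCS}, the Hessian test is passed by
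taking $K_c$ large.
\item \emph{The analysis of motions of constant energy.} This is the chain of
implications in \cite[(33)]{WBS}, whose counterpart in
\cite[Proposition 4]{BCS} is a hypothesis. We do not need it. It is also a
special case of \eqref{key}: constant energy forces $v=w=0$, hence $p=0$ and
$\rho=0$, hence $H_\zeta=0$.
\item \emph{The Barbashin--Krasovskii theorem.} Its place is taken by the single
integration \eqref{rate}, which uses neither limit sets nor Barbalat's lemma.
This step also yields the bound $H_\zeta(\zeta(t))=O(t^{-1/2})$ along each
solution, which we do not claim to be sharp.
\end{itemize}

\section{Conclusions and future work}\label{sec:con}

For the damped, gravity-free model \eqref{sys} and under the gain condition
\eqref{gain}, the controller of \cite{WBS} is globally asymptotically
stabilizing for any number of links. The proof consists of one completed square,
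one convexity inequality and one integration.

We have not treated the controller with integral-like action of
\cite[Proposition 3]{WBS}, whose local stability is obtained there by assuming
that the linearization is Hurwitz. It would be useful to know whether an
inequality like \eqref{key} gives explicit gain conditions for that controller.

\section*{Appendix}

In \cite{WBS}, the matrices $D_l$, $D_m$, $K_s$ and $M_m$ are diagonal with
positive entries, and $M=\diag\{M_l,M_m\}$ with
\[
M_l=\begin{bmatrix}
a_1+a_2+2b\cos q_{l_2}&a_2+b\cos q_{l_2}\\ a_2+b\cos q_{l_2}&a_2
\end{bmatrix},\qquad a_1,a_2,b>0 .
\]
Since $\det M_l=a_1a_2-b^2\cos^2q_{l_2}$, the inverse $M^{-1}$ in the model
exists at every angle exactly when $a_1a_2>b^2$, and in that case $M(q)>0$. Our
assumption on $M$ thus holds whenever that model is well defined. In particular,
it holds for the reported values $a_1=0.148$, $a_2=0.073$ and $b=0.086$.

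\end{document}
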